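\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\TRAM}{TRAM}
\DeclareMathOperator{\Hub}{Hub}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Tr}{Tr}

\title{Byzantine-robust distributed inference in nearly linear dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies inference for a linear contrast of a $p$-dimensional
M-estimation parameter when $N=mn$ observations are held by $m$ machines, a
fraction $\alpha_n$ of which are Byzantine. The one-step estimator of Wang, Zhu
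and Zhu (2023) is asymptotically normal under conditions that require
$\alpha_n\sqrt{pm}\to0$ and $N\gg p^{7/2}$, and it loses efficiency. For a risk
with a Lipschitz $s$-th derivative, we construct a polynomial-time Higher-Order
Robust Split-sample Estimator (HORSE). It is asymptotically normal with the
full-sample sandwich variance if $p=o(N^{1-1/s})$, $\log N=o(n)$ and
$\alpha_n\sqrt m\,(1+m/n)^{\eta}\to0$ for some $\eta>0$. For $m=O(n)$ these
conditions are also necessary. In logistic and Poisson regression they allow
every $p\le N^{1-\varepsilon}$, even when $p$ far exceeds $n$. The Byzantine
machines may collude and may know every observation used up to and including the
current round. The main tool is a trimmed mean for arrays of any order whose
indices are machines.
\end{abstract}

\noindent{\it Keywords:} Distributed inference; Byzantine failures; bias
reduction; efficiency; trimmed mean.

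\section{Introduction}\label{sec1}

When data are spread over many machines, inference has to rely on what the
machines report. A machine with a Byzantine failure may report anything. A
confidence interval then remains valid only if two biases are negligible against
the standard error: the bias caused by the faulty machines, and the bias caused
by estimating many parameters in a nonlinear model. We determine how many faulty
machines and how many parameters can be handled together.

Convergence rates under Byzantine failures were obtained by \citet{yin} and
\citet{zhu}, among others. For limit distributions, \citet{minsker} analyses
median and Huber-type aggregation, and \citet{mn} estimate a univariate mean
both robustly and efficiently. For M-estimation with growing $p$, \citet{tu}
raise the efficiency of the median from $2/\pi$ towards $3/\pi$. \citet{wang}
combine that idea with the one-step method of \citet{huang}. Their Theorem~2
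gives the asymptotic normality of the resulting estimator, ROSE, when
\begin{equation}\label{old}
\alpha_n\sqrt{pm}\to0,\qquad \frac{pm\log n}{n}\to0,\qquad
\frac{p\log^2n}{m}\to0,\qquad \frac{p^2\sqrt m\log^{3/2}n}{n}\to0 .
\end{equation}
These conditions force $N\gg p^{7/2}$. The cases $p>n$ and $m>n$ are left open
there.

Reproducing the pooled M-estimator cannot in general take us beyond $p^2=o(N)$,
because of its own bias \citep{portnoy,lin}. Without failures, bias reduction
goes further. \citet{lin} reach $p\ll N^{2/3}$ with the jackknife. For
functionals of smoothness $s$ the critical dimension is $N^{1-1/s}$, and Taylor
expansions on independent subsamples attain it; see \citet{nem}, \citet{kl} and
\citet{ck}. \citet{bjnw} build higher-order corrections for moment conditions
from rooted trees, with an independent copy of the data at each vertex. All
these corrections multiply statistics computed from different observations. In a
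distributed system they multiply messages from different machines, so Byzantine
messages interact with each other and with the noise of the normal machines.

Our setting is that of \citet{wang}. For a convex loss $f$, let
\[
F_\mu(\theta)=\E f(X,\theta),\qquad
\theta^*=\operatorname*{argmin}_{\theta\in\Theta}F_\mu(\theta),\qquad
\Theta\subset\R^p .
\]
The target is $v^\top\theta^*$ for a unit vector $v$. An unknown nonrandom set
$\B\subset[m]$ of machines is Byzantine, and an integer $b=\alpha_nm\ge|\B|$ is
known. Each normal machine $j\in\G=[m]\setminus\B$ holds $n$ observations, and
all of these are independent copies of $X$. The central processor computes
correctly but needs no data of its own.

In each round the Byzantine messages may be arbitrary measurable functions of
independent randomness and of all observations that the normal machines have
used up to and including that round. They may depend on the law of $X$, on $v$
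and on the algorithm. In particular, the Byzantine machines may collude and read
all other messages before answering. An attack that may also use observations
reserved for later rounds is called \emph{omniscient} and is treated separately.

\subsection{Our contributions}

First, for a risk of smoothness $s\ge2$, we prove asymptotic normality in the
following range. Here $\eta>0$ is arbitrary and $\log N=o(n)$.
\begin{center}
\begin{tabular}{lll}
\toprule
 & \citet{wang} & Theorem~\ref{main}\\
\midrule
Dimension & $p\ll N^{2/7}$ & $p=o(N^{1-1/s})$\\
Byzantine fraction & $\alpha_n\sqrt{pm}\to0$ & $\alpha_n\sqrt m\,(1+m/n)^\eta\to0$\\
Number of machines & $p\ll m\ll n/p$ & no further condition\\
Efficiency for a coordinate & at most $3/\pi$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The smoothness assumed by \citet{wang} is $s=2$, for which our dimension
condition is $p^2=o(N)$. Their logistic and Poisson examples admit every $s$.

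Second, we show that both $p=o(N^{1-1/s})$ and $\alpha_n\sqrt m\to0$ are
necessary. Each threshold is familiar on its own. What is new is that they are
attained \emph{simultaneously}. For example, logistic regression with
$m=n=N^{1/2}$, $p=N^{0.9}$ and $b=N^{0.24}$ is covered. Aggregating debiased
estimates from groups of machines does not reach this case: with more than $b$
equal groups, each group has far fewer than $p$ observations. We know of no
earlier normality theorem for general M-estimation with Byzantine machines that
allows $p^2\gg N$ without sparsity.

Third, we introduce the two tools that make this possible. One is the TRimmed
Array Mean (TRAM), which protects a multilinear statistic of any fixed order
against $\sqrt m$ faulty machines. The other is a Hessian estimator that remains
consistent in spectral norm when $bp\gg N$.

Section~\ref{sec2} introduces TRAM and Section~\ref{sec3} the algorithm.
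Section~\ref{sec4} states the main results, and Section~\ref{sec5} discusses
their costs and limits. The assumptions are collected in Section~\ref{sec6}. All
proofs are in the Supplementary Material at the end.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of
a matrix or multilinear map, and $\|Y\|_{L_q}=(\E\|Y\|^q)^{1/q}$. The derivative
$\nabla^{r+1}f$ is viewed either as an $(r+1)$-linear form or as an $r$-linear
map into $\R^p$. The oscillation $\osc$ of a function is its maximum minus its
minimum. The coordinate vectors are $e_1,\dots,e_p$, and $\Phi$ is the standard
normal distribution function. Put
\[
\beta=\frac b{\sqrt m}=\alpha_n\sqrt m,\qquad \rho=N^{-1/(5s)},\qquad
\varphi_v(X)=-v^\top\{\nabla^2F_\mu(\theta^*)\}^{-1}\nabla f(X,\theta^*).
\]
Then $\sigma_v^2=\E\varphi_v^2(X)$ is the sandwich variance. Limits are taken as
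$N\to\infty$. Everything may vary with $N$ except $s$, $\eta$ and the constants
in Section~\ref{sec6}. Generic constants $c,C$ depend only on these, on the
fixed constants of the algorithm and on the moment order in use.

\section{The TRAM estimator}\label{sec2}

\subsection{Motivation}

The simplest higher-order correction is the average of
$A(i,j)=\langle Y_i,Y_j'\rangle$ over all pairs of machines, where $Y_i,Y_j'$
are independent local means. Suppose they are $\mathbf N(0,I_p/n)$. An entry
then has size $\sqrt p/n$. If we only check the size of entries, $b$ faulty rows
can move the average by $b\sqrt p/N$. This is $o(N^{-1/2})$ only if $b^2p=o(N)$.

The mean of a normal row, however, is $\sqrt m$ times smaller than an entry.
Checking row and column means as well reduces the effect of faulty rows to
$\beta\sqrt p/N$. The entry check limits the effect of the $b\times b$ faulty
block to $\beta^2\sqrt p/N$. Row-sum filtering of a Gram matrix was used by
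\citet{canonne} for robust mean testing, and it is the closest precedent for
TRAM. Other robust treatments of multilinear statistics are in \citet{joly} and
\citet{dks}. We need arbitrary arrays of any order, with unknown centre and
scale.

\subsection{Definition and error bound}

We repeatedly use the following \emph{deletion rule}, a variant of the greedy
matching algorithm for vertex cover. We are given a set $S$ of machines and
finitely many items. Each item involves a nonempty subset of $S$ and has a
nonnegative score. Repeat the following $b$ times, or until no item is left:
among the items whose machines all remain, select one with the largest score and
delete its machines. Scores are not recomputed, and ties are broken in a fixed
order.

\begin{lemma}\label{greedy}
After the deletion rule, no remaining item has a score above the largest score
of an initial item that involves only normal machines.
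\end{lemma}

Let $A:[m]^k\to\R$. For $S\subset[m]$, $I\subset[k]$ and $j_I\in[m]^I$, let
$A_I^S(j_I)$ be the average of $A$ when the indices in $I$ are fixed at $j_I$
and each other index runs over $S$. Repeated indices are allowed.

Start from $S_{k+1}=[m]$. For $l=k,\dots,1$, obtain $S_l$ from $S_{l+1}$ by the
deletion rule. The items are the triples $(I,j_I,j'_I)$ with $|I|=l$ and
$j_I,j'_I\in S_{l+1}^I$. Such an item involves the machines appearing in $j_I$
or $j'_I$, and its score is
\[
\bigl|A_I^{S_{l+1}}(j_I)-A_I^{S_{l+1}}(j'_I)\bigr| .
\]
Define $\TRAM(A)=A_\emptyset^{S_1}$, the average of the surviving entries. For
$k=1$ and distinct entries this is the ordinary trimmed mean.

\begin{lemma}[Trimmed array mean]\label{tram}
Let $b\le\sqrt m$ and $(k+1)^2b\le m/2$. Suppose that for some numbers
$\mu,\zeta$,
\[
|A_I^{\G}(j_I)-\mu|\le\zeta\,m^{|I|/2}
\quad\text{for all }I\subset[k]\text{ and }j_I\in\G^I .
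\]
Then $|\TRAM(A)-A_\emptyset^{\G}|\le C_k\beta\zeta$, whatever the entries
outside $\G^k$ are. The constant $C_k$ depends only on $k$.
\end{lemma}

\subsection{Application to M-estimation}\label{sec23}

Fix $\bar\theta\in\Theta$ and a symmetric matrix $P$. Write
\[
d=s-1,\quad \Delta=\theta^*-\bar\theta,\quad
\Gamma^{(r)}=\nabla^{r+1}F_\mu(\bar\theta),\quad g=\Gamma^{(0)},\quad H=\Gamma^{(1)} .
\]
For a list $G=(G^{(0)},\dots,G^{(d)})$, where $G^{(r)}$ is an $r$-linear map
into $\R^p$, define
\[
Q(G;z_1,\dots,z_d)=z_1-P\sum_{r=1}^d\frac1{r!}G^{(r)}[z_1,\dots,z_r].
\]
By Taylor's formula, $\Delta$ is nearly a fixed point of the recursion
\begin{equation}\label{pop}
x_0=0,\qquad x_{h+1}=-Pg+Q(\Gamma;x_h,\dots,x_h).
\end{equation}
We estimate $x_K$, with $K=3d$, by using independent data for each factor, in
the manner of \citet{kl} and \citet{bjnw}.

Take the complete $d$-ary tree with $K$ levels. Label its vertices $1,\dots,k$,
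with root $1$, so that $k=1+d+\dots+d^{K-1}$. Each machine $j$ reserves a
separate block of $n_*$ observations for each vertex $t$. Let $G_{t,j}^{(r)}$ be
the mean of $\nabla^{r+1}f(X_i,\bar\theta)$ over that block. Given
$(j_1,\dots,j_k)\in[m]^k$, compute upwards from the leaves
\begin{equation}\label{tree}
y_t=-PG^{(0)}_{t,j_t}+Q(G_{t,j_t};y_{t(1)},\dots,y_{t(d)}).
\end{equation}
Here $t(1),\dots,t(d)$ are the children of $t$, and the $Q$ term is absent at a
leaf. The array is the $Q$ term at the root:
\begin{equation}\label{array}
A(j_1,\dots,j_k)=v^\top\bigl(y_1+PG^{(0)}_{1,j_1}\bigr).
\end{equation}
Its marginal means have the scaling required by Lemma~\ref{tram}.

\begin{lemma}\label{marg}
Let Assumptions~\ref{a1}--\ref{a5} hold, with $p\le N^{1-1/s}$, $b\le m/2$ and
$n_*\ge n/\log N$. Let $\bar\theta$ and $P$ be nonrandom and satisfy
\begin{equation}\label{good}
\|\Delta\|\le N^{-1/(2s)},\qquad \|P\|\le2\lambda,\qquad \|I_p-PH\|\le\rho .
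\end{equation}
Then, for large $N$,
$\|x_K-\Delta\|\le C(N^{-1/2-d/(10s)}+\|\Delta\|^s)$. Moreover, for all
$q\ge2$, $I\subset[k]$ and $j_I\in\G^I$,
\[
\bigl\|A_I^{\G}(j_I)-v^\top(x_K+Pg)\bigr\|_{L_q}
\le C\rho\sqrt{\frac{\log N}{N}}\;m^{|I|/2}.
\]
\end{lemma}

\section{The HORSE algorithm}\label{sec3}

Our rate conditions are that, for some fixed $\eta>0$,
\begin{equation}\label{rates}
p=o(N^{1-1/s}),\qquad \alpha_n\sqrt m\,(1+m/n)^\eta\to0,\qquad \log N=o(n).
\end{equation}
The algorithm uses two tuning sequences $\omega$ and $\tau$ such that
\begin{equation}\label{tune}
\omega\to\infty,\quad \omega\le\log N,\quad \omega p=o(N^{1-1/s}),\quad
\tau\ge\omega(1+m/n)^\eta,\quad \beta\tau\to0 .
\end{equation}
Under \eqref{rates} one can take
$\omega=\min[\log N,\{\beta(1+m/n)^\eta+pN^{1/s-1}\}^{-1/2}]$ and
$\tau=\omega(1+m/n)^\eta$. We set $n_*=\lceil n/\omega\rceil$.

\subsection{Robust estimation of the gradient and Hessian matrix}

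First-order terms are aggregated by the estimator of \citet{huber}, applied to
local means as in \citet{minsker}. Let $\psi_\tau(z)=\max\{-\tau,\min(z,\tau)\}$.
For reported means $Y_1,\dots,Y_m$ of blocks of size $n'$, let $\Hub(Y)$ be the
midpoint of the interval of roots $y$ of
$\sum_j\psi_\tau(\sqrt{n'}(Y_j-y))=0$.

\begin{lemma}\label{hub}
Let $\|\xi\|_{L_r}\le2\lambda M_r$ for all $r\ge1$, and let $b\le m/17$. For
$j\in\G$, let the $Y_j$ be independent means of $n'$ independent copies of
$\xi$, with average $\bar Y_\G$. The other $Y_j$ are arbitrary and may depend on
these. For every $q\ge1$ and all $\tau$ above a constant depending on $q$,
\[
\sqrt{mn'}\,\|\Hub(Y)-\bar Y_\G\|_{L_2}\le C\{\beta\tau+(1+m/n')^{1/2}\tau^{-q}\}.
\]
\end{lemma}

The initial value comes from robust projected gradient descent, as in
\citet{yin}. Take $\theta_0\in\Theta$ and $T=\lceil c_0\log N\rceil$. In round
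$t\le T$, each machine sends its mean gradient at $\theta_{t-1}$ over a fresh
block of size $n_t=\lceil n/\{\omega(T-t+1)^2\}\rceil$. Let $\hat g_t$ be the
coordinatewise Huber aggregate, and let $\Pi_\Theta$ be the projection onto
$\Theta$. Put
\begin{equation}\label{gd}
\theta_t=\Pi_\Theta(\theta_{t-1}-\gamma\hat g_t),\qquad \bar\theta=\theta_T .
\end{equation}
Throughout, $\gamma>0$ is a sufficiently small constant, and $c_0$ is a constant
that is sufficiently large given $\gamma$.

\begin{lemma}\label{init}
Under Assumptions~\ref{a1}--\ref{a5}, \eqref{rates} and \eqref{tune},
$\E\|\bar\theta-\theta^*\|=O(\sqrt{\omega p/N})=o(N^{-1/(2s)})$.
\end{lemma}

Entrywise errors of order $N^{-1/2}$ do not control the spectral error of a
Hessian estimate when $p^2\gg N$. We therefore compare machines in pairs. Each
machine sends its mean Hessian $H_j$ at $\bar\theta$ over a fresh block of size
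$n_*$. A report that is not symmetric positive semidefinite is replaced by zero.
Apply the deletion rule to the pairs $i\ne j$ with score $\|H_i-H_j\|$. Apply it
again to the surviving pairs with score $\|H_i^{1/2}H_j^{1/2}\|$. Let $\hat H$
be the average of the remaining matrices. The second pass prevents the faulty
machines from aligning their large eigenvalues.

\begin{lemma}\label{hess}
Under the conditions of Lemma~\ref{init},
$\|\hat H-\nabla^2F_\mu(\bar\theta)\|=o_p(\rho)$.
\end{lemma}

\subsection{The higher-order robust estimator}

\paragraph{Algorithm 1 (HORSE).}
\begin{enumerate}
\item Compute $\bar\theta$ by \eqref{gd}.
\item Compute $\hat H$. Put $P=\hat H^{-1}$, or $P=I_p$ if $\hat H$ is singular.
\item Machine $j$ sends $G_{1,j},\dots,G_{k,j}$, computed on $k$ fresh blocks of
size $n_*$. It also sends the means $g_j$ of $\nabla f(X_i,\bar\theta)$ and
$V_j$ of $\nabla f(X_i,\bar\theta)\nabla f(X_i,\bar\theta)^\top$ over its $n_0$
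remaining observations.
\item For a unit vector $v$, form the array \eqref{array} and output
\[
\hat\vartheta(v)=v^\top\bar\theta+\Hub\bigl((-v^\top Pg_j)_{j\le m}\bigr)+\TRAM(A),
\qquad
\hat\sigma_v^2=\operatorname*{med}_{j\le m}\,v^\top PV_jPv .
\]
\end{enumerate}
The auxiliary blocks use $O(\log N+n/\omega)$ observations per machine, so
$n_0/n\to1$.

\begin{remark}
No message depends on $v$, so one run of Steps 1--3 serves all contrasts. A
machine sends $p$ numbers in each of $O(\log N)$ rounds, then $p^2$ numbers, and
finally $O(p^s)$ numbers. Step 4 takes $O(m^k(p^s+b)+m\log m)$ operations, which
is polynomial for fixed $s$. For $s=2$ the tree is a path with $k=3$, and
messages have size $O(p^2)$, as for ROSE.
\end{remark}

\section{Theoretical results for HORSE}\label{sec4}

\subsection{Asymptotic normality}

\begin{theorem}\label{main}
Let Assumptions~\ref{a1}--\ref{a5} hold for an integer $s\ge2$. Assume
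\eqref{rates}, and choose $\omega,\tau$ as in \eqref{tune}. For every sequence
of unit vectors $v$ and every sequence of attacks,
\begin{equation}\label{lin}
\sqrt N\{\hat\vartheta(v)-v^\top\theta^*\}
=\frac1{\sqrt N}\sum_{i}\varphi_v(X_i)+o_p(1),
\end{equation}
where the sum runs over the observations of the normal machines. Moreover,
\begin{equation}\label{clt}
\frac{\sqrt N\{\hat\vartheta(v)-v^\top\theta^*\}}{\sigma_v}
\stackrel d\to\mathbf N(0,1),
\end{equation}
and $\hat\sigma_v^2/\sigma_v^2\to1$ in probability.
\end{theorem}

Hence $\hat\vartheta(v)\pm\Phi^{-1}(1-a/2)\hat\sigma_v/\sqrt N$ has asymptotic
coverage $1-a$. In a correctly specified likelihood model, $\sigma_v^2$ is the
Cram\'er--Rao bound for the problem without failures.

Omniscient attacks can be handled in a smaller range. Form $4b+1$ disjoint groups
of $\lfloor m/(4b+1)\rfloor$ machines. Run Steps 1--2 inside each group with
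ordinary averages. For each resulting pair $(\bar\theta,P)$, run Steps 3--4 on
all machines. Output the median of the $4b+1$ estimates.

\begin{corollary}\label{omni}
Under the conditions of Theorem~\ref{main}, suppose that $(b+1)p=o(N^{1-1/s})$,
and let $\omega$ grow so slowly that $\omega(b+1)p=o(N^{1-1/s})$. Then this
median satisfies \eqref{lin} and \eqref{clt} under omniscient attacks.
\end{corollary}

\begin{remark}
Conditions \eqref{old} imply $m=o(n)$, $b=o(\sqrt m)$ and $p=o(\sqrt n)$. They
therefore imply the rate conditions of both Theorem~\ref{main} and
Corollary~\ref{omni}, already for $s=2$.
\end{remark}

\subsection{Convergence rate}

The map $v\mapsto\hat\vartheta(v)$ is not linear. If a single vector is wanted,
as in \citet{wang}, put
$\hat\theta=(\hat\vartheta(e_1),\dots,\hat\vartheta(e_p))^\top$.

\begin{corollary}\label{vec}
Under the conditions of Theorem~\ref{main},
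$\|\hat\theta-\theta^*\|=O_p(\sqrt{p/N})$. Suppose in addition that
$\alpha_n\sqrt{pm}\,\{p(1+m/n)\}^\eta\to0$. Take $\tau=\omega\{p(1+m/n)\}^\eta$,
with $\omega$ growing so slowly that $\beta\tau\sqrt p\to0$. Then
$v^\top\hat\theta$ satisfies \eqref{lin} and \eqref{clt} for every sequence of
unit vectors $v$.
\end{corollary}

Thus the gains in dimension and efficiency also hold for one vector in all
directions. The removal of $\sqrt p$ from the condition on $\alpha_n$ uses the
dependence of Step 4 on $v$.

\subsection{Necessity of the conditions}

\begin{theorem}\label{lower}
Let $s\ge2$, $p\le N$ and $v=e_1$. Suppose that
\[
\text{\rm(a)}\ \liminf\alpha_n\sqrt m>0\qquad\text{or}\qquad
\text{\rm(b)}\ \liminf p/N^{1-1/s}>0 .
\]
For each large $N$ there are a known loss and a family of laws that satisfy
Assumptions~\ref{a1}--\ref{a5}, with constants depending only on $s$, and have
the following property. No estimator, whatever its communication and
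computation, satisfies \eqref{clt} along all sequences of laws in these families
and all attacks. In case {\rm(b)} this holds even with $\B=\emptyset$, and every
estimator has error at least $c(p/N)^{s/2}$ with probability at least $1/2-o(1)$
under some law in the family.
\end{theorem}

If $m=O(n)$, then $\log N=o(n)$ automatically and $(1+m/n)^\eta$ is bounded.
Applying Theorem~\ref{lower} along subsequences, we conclude that for $m=O(n)$
and $p\le N$ the limit \eqref{clt} is attainable for all models satisfying our
assumptions \emph{if and only if}
\[
\alpha_n\sqrt m\to0\qquad\text{and}\qquad p=o(N^{1-1/s}).
\]

\section{Discussions}\label{sec5}

The restrictions on the dimension and on the Byzantine fraction do not interact.
This is a statement about what is attainable in polynomial time, and we report
no numerical study. The exponent $k$ grows very quickly with $s$, and the last
message can be larger than the local data set. HORSE also uses $O(\log N)$
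rounds where ROSE uses two.

We leave three questions open. The first is whether messages of size nearly
linear in $p$ suffice in the whole range. The second is whether omniscient
attacks can be tolerated when $bp$ exceeds $N^{1-1/s}$. The third concerns
$m\gg n$, where our sufficient and necessary conditions differ by the factor
$(m/n)^\eta$.

\section{Assumptions}\label{sec6}

\begin{assumption}[Parameter space]\label{a1}
$\Theta$ is compact and convex with diameter at most $D$, and $\theta^*$ lies in
its interior.
\end{assumption}

\begin{assumption}[Convexity]\label{a2}
On an open convex neighbourhood of $\Theta$, each $f(x,\cdot)$ is convex and $s$
times continuously differentiable, and $f(X,\theta)$ is integrable.
\end{assumption}

\begin{assumption}[Eigenvalues]\label{a3}
For some $\lambda\ge1$, all eigenvalues of $\nabla^2F_\mu(\theta^*)$ and of
$\E\{\nabla f(X,\theta^*)\nabla f(X,\theta^*)^\top\}$ are at least $1/\lambda$.
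\end{assumption}

\begin{assumption}[Moments]\label{a4}
For each $q\ge1$ there is a constant $M_q$ such that
$\|\nabla^rf(X,\theta)[a_1,\dots,a_r]\|_{L_q}\le M_q$ for all $1\le r\le s$,
$\theta\in\Theta$ and unit vectors $a_1,\dots,a_r$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a5}
$\|\nabla^sF_\mu(\theta)-\nabla^sF_\mu(\theta')\|\le L\|\theta-\theta'\|$ for
$\theta,\theta'\in\Theta$.
\end{assumption}

\begin{remark}
Assumption~\ref{a4} permits differentiation under the expectation and gives
$\|\nabla^rF_\mu\|\le M_1$ for $1\le r\le s$. It follows from the assumptions
that $\nabla F_\mu(\theta^*)=0$, that $\nabla^2F_\mu$ is Lipschitz, and that
$c\le\sigma_v\le C$.

\citet{wang} assume exponential moments for coordinates near $\theta^*$. We
assume polynomial moments in all directions on $\Theta$, so neither set of
regularity conditions contains the other. For a loss $\ell(x^\top\theta,y)$ we
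have $\nabla^rf[a_1,\dots,a_r]=\ell^{(r)}(x^\top\theta,y)\prod_ia_i^\top x$. By
H\"older's inequality, Assumptions~\ref{a4} and~\ref{a5} hold for every $s$ in
logistic and Poisson regression with sub-Gaussian covariates and $\Theta$ in a
fixed ball.
\end{remark}

\section*{Supplementary Material}

We use three published inequalities. In each, the variables are i.i.d.\ and a
bar denotes the mean of $n'$ of them.

\smallskip\noindent
(F1) (Marcinkiewicz--Zygmund.) For real $\xi$ and $q\ge2$,
$\|\bar\xi-\E\xi\|_{L_q}\le C_q\|\xi\|_{L_q}/\sqrt{n'}$.

\smallskip\noindent
(F2) (Osipov's nonuniform Berry--Esseen bound; \citealp[Chapter~5]{petrov}.) If
$\E\xi=0$, $\E\xi^2=\sigma^2>0$ and $r\ge3$, then for all $z$,
\[
|\Prob(\sqrt{n'}\bar\xi\le z)-\Phi(z/\sigma)|
\le\frac{C_r}{(1+|z|/\sigma)^{r}}
\Bigl(\frac{\E|\xi|^3}{\sigma^3\sqrt{n'}}+\frac{\E|\xi|^r}{\sigma^r(n')^{(r-2)/2}}\Bigr).
\]
The right side is at most
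$C_r(\sigma^{r-3}\E|\xi|^3+\E|\xi|^r)|z|^{-r}/\sqrt{n'}$, so we need no lower
bound on $\sigma$.

\smallskip\noindent
(F3) (\citealp[Theorem~A.1]{cgt}, after symmetrization.) For symmetric
$p\times p$ matrices $W$ and $q\ge2$,
\[
\|\bar W-\E W\|_{L_q}\le C_q\Bigl\{\sqrt{\log(3p)\|\E W^2\|/n'}
+\log(3p)(n')^{1/q-1}\|W\|_{L_q}\Bigr\}.
\]

Under \eqref{rates} we have $\beta\to0$ and $b/m\to0$. The restrictions on $b$
in the lemmas therefore hold for large $N$.

\subsection*{S.1\quad Proofs of Lemmas \ref{greedy} and \ref{tram}}

\begin{proof}[Proof of Lemma \ref{greedy}]
Suppose that some item remains. If a selected item involves only normal
machines, its score bounds all remaining scores. Otherwise each of the $b$ steps
deletes a new Byzantine machine, and only normal machines remain.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tram}]
Constants in this proof depend only on $k$. Define
\[
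\Omega_l(S)=\max_{|I|\ge l}m^{-|I|/2}\osc_{S^I}A_I^S\quad(1\le l\le k),
\qquad\Omega_{k+1}(S)=0 .
\]
The hypothesis gives $\Omega_1(\G)\le2\zeta$.

\emph{Effect of a deletion.} Let $S'\subset S$ with $|S'|\ge m-(k+1)^2b$. We
claim that
\begin{equation}\label{pert}
|A_I^{S'}(j_I)-A_I^S(j_I)|\le C\beta\,m^{|I|/2}\,\Omega_{|I|+1}(S)
\qquad(I\subset[k],\ j_I\in S^I).
\end{equation}
We may assume $S'\ne S$. Let $U_S$ be the uniform distribution on $S$. Then
$U_{S'}=U_S+\epsilon(U_S-U_{S\setminus S'})$, where
$\epsilon=|S\setminus S'|/|S'|\le C\beta/\sqrt m$. Expanding the product measure
over the indices outside $I$ gives
\[
A_I^{S'}(j_I)-A_I^S(j_I)=\sum_{\emptyset\ne J\subset[k]\setminus I}\epsilon^{|J|}
\int A^S_{I\cup J}(j_I,\cdot)\,d(U_S-U_{S\setminus S'})^{\otimes J}.
\]
Each signed measure is supported on $S^J$, has total mass zero, and has total
variation at most $2^{|J|}$. The integral is thus at most
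$2^{|J|}m^{(|I|+|J|)/2}\Omega_{|I|+1}(S)$ in absolute value. Since $\beta\le1$,
\eqref{pert} follows.

\emph{Induction.} We show that $\Omega_l(S_l)\le C\zeta$ for $l=k+1,\dots,1$.
This is trivial for $l=k+1$. Suppose that $\Omega_{l+1}(S)\le C\zeta$, where
$S=S_{l+1}$ and $0\le l\le k$. TRAM deletes at most $k(k+1)b$ machines in total,
so $|S\cap\G|\ge m-(k+1)^2b$. Apply \eqref{pert} to $S\cap\G\subset S$ and to
$S\cap\G\subset\G$. This gives
\begin{equation}\label{comp}
|A_I^S(j_I)-A_I^\G(j_I)|\le C\beta\zeta m^{l/2}
\qquad(|I|=l,\ j_I\in(S\cap\G)^I).
\end{equation}
If $l\ge1$, then \eqref{comp} and the hypothesis show that every item of stage
$l$ involving only normal machines has score at most $C\zeta m^{l/2}$. By
Lemma~\ref{greedy},
\[
\osc_{S_l^I}A_I^S\le C\zeta m^{|I|/2}
\]
for $|I|=l$. The induction hypothesis gives the same bound for $|I|>l$. Applying
\eqref{pert} to $S_l\subset S$ replaces $A_I^S$ by $A_I^{S_l}$ and yields
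$\Omega_l(S_l)\le C\zeta$. This completes the induction. Finally, \eqref{comp}
with $l=0$ is the assertion of the lemma.
\end{proof}

\subsection*{S.2\quad Proof of Lemma \ref{marg}}

\emph{The population recursion.} Write \eqref{pop} as $x_{h+1}=\mathcal T(x_h)$,
where
\[
\mathcal T(x)=x-P\sum_{r=0}^d\frac1{r!}\Gamma^{(r)}[x,\dots,x].
\]
Since $\nabla F_\mu(\bar\theta+\Delta)=0$, Taylor's formula and
Assumption~\ref{a5} give $\|\mathcal T(\Delta)-\Delta\|\le C\|\Delta\|^s$. On
the ball $\|x\|\le2\|\Delta\|$, the derivative of $\mathcal T$ has norm at most
$\|I_p-PH\|+C\|\Delta\|\le C\rho$. By induction, for large $N$,
\[
\|x_{h+1}-\Delta\|\le C\rho\|x_h-\Delta\|+C\|\Delta\|^s\le\|\Delta\| .
\]
Hence $\|x_h\|\le2\|\Delta\|\le\rho$ and
$\|x_K-\Delta\|\le C(\rho^K\|\Delta\|+\|\Delta\|^s)$. The first assertion
follows because $\rho^KN^{-1/(2s)}=N^{-1/2-d/(10s)}$.

\emph{The marginal means.} The output \eqref{array} is an affine function of the
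list at any one vertex when the other lists are fixed. Therefore $A_I^\G(j_I)$
is obtained by running \eqref{tree} with the lists
\[
\tilde G_t=G_{t,j_t}\quad(t\in I),\qquad
\tilde G_t=|\G|^{-1}\sum_{j\in\G}G_{t,j}\quad(t\notin I).
\]
These lists use disjoint blocks, so they are independent, and each has mean
$\Gamma$. Put $\nu=\sqrt{\log N/N}$. Let $w_t=\sqrt m$ for $t\in I$ and $w_t=1$
otherwise. By (F1), for fixed vectors $a,a_1,\dots,a_r$ and $0\le r\le d$,
\begin{equation}\label{vertex}
\|a^\top(\tilde G_t^{(r)}-\Gamma^{(r)})[a_1,\dots,a_r]\|_{L_q}
\le C\nu w_t\|a\|\prod_{i\le r}\|a_i\| .
\end{equation}
Let $W_t$ be the product of the weights in the subtree rooted at $t$, including
$w_t$. Give the leaves height $1$. We prove by induction on the height $h$ of
$t$ that
\begin{equation}\label{weak}
\sup_{\|a\|=1}\|a^\top(y_t-x_h)\|_{L_q}\le C\nu W_t .
\end{equation}
By Minkowski's inequality in $L_{q/2}$, applied to the squared coordinates,
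\eqref{weak} implies
\begin{equation}\label{strong}
\|y_t\|_{L_q}\le\|x_h\|+C\sqrt p\,\nu W_t\le C\rho W_t .
\end{equation}

At a leaf, \eqref{weak} follows from \eqref{vertex} with $r=0$. Otherwise put
$z_i=y_{t(i)}$ and $x=x_{h-1}$. The objects $\tilde G_t,z_1,\dots,z_d$ are
independent, and
\begin{align*}
Q(\tilde G_t;z_1,\dots,z_d)-Q(\Gamma;x,\dots,x)
={}&(I_p-PH)(z_1-x)\\
&-\sum_{r=1}^d\frac1{r!}P(\tilde G_t^{(r)}-\Gamma^{(r)})[z_1,\dots,z_r]\\
&-\sum_{r=2}^d\sum_{i=1}^r\frac1{r!}P\Gamma^{(r)}[x,\dots,x,z_i-x,z_{i+1},\dots,z_r].
\end{align*}
Take the inner product with a unit vector $a$ and bound the three lines in turn.
\begin{itemize}
\item For the first, use \eqref{weak} for $z_1$ and $\|I_p-PH\|\le\rho$.
\item For the second, condition on the $z_i$ and use \eqref{vertex}. Then use
independence and \eqref{strong}, which gives $r\ge1$ factors $\rho$.
\item For the third, condition on $z_{i+1},\dots,z_r$. The term is a linear
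functional of $z_i-x$ with norm at most $C\|x\|^{i-1}\prod_{i<l\le r}\|z_l\|$.
Use \eqref{weak} for $z_i$ and then \eqref{strong}, which gives $r-1\ge1$
factors $\rho$.
\end{itemize}
All weights are at least one, so
\begin{equation}\label{qbound}
\|a^\top\{Q(\tilde G_t;z_1,\dots,z_d)-Q(\Gamma;x,\dots,x)\}\|_{L_q}\le C\rho\nu W_t .
\end{equation}
Adding the term $-P(\tilde G_t^{(0)}-g)$ proves \eqref{weak}. At the root,
$W_1=m^{|I|/2}$ and $Q(\Gamma;x_{K-1},\dots,x_{K-1})=x_K+Pg$. Thus
\eqref{qbound} with $a=v$ is the second assertion.\qed

\subsection*{S.3\quad Proof of Lemma \ref{hub}}

Let $m_0=|\G|$. For $j\in\G$ put $Z_j=\sqrt{n'}(Y_j-\E\xi)$. Let $\bar Z$ be
their mean and $Z$ a generic copy. By (F1), every moment of $Z$ is bounded.
Define
\[
\hat t=\sqrt{n'}(\Hub(Y)-\E\xi),\qquad
h(t)=\frac1{m_0}\sum_{j\in\G}\psi_\tau(Z_j-t).
\]
The function $h$ is nonincreasing, and $|h(\hat t)|\le b\tau/m_0\le\tau/16$. Let
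$\hat\pi$ be the fraction of $j\in\G$ with $|Z_j|>\tau/16$. Since $\psi_\tau$ is
nondecreasing, $1$-Lipschitz and equal to the identity on $[-\tau,\tau]$,
\[
|h(t)-h(0)+t|\le\hat\pi|t|\qquad(|t|\le\tau/2).
\]
On the event $E=\{\hat\pi\le1/16\}$ we have $|h(0)|\le\tau/8$. Hence
$h(\tau/2)<-\tau/16$ and $h(-\tau/2)>\tau/16$, so $|\hat t|\le\tau/2$. The last
display then gives
\begin{equation}\label{hubdet}
|\hat t-h(0)|\le2b\tau/m_0+2\hat\pi|h(0)|\qquad\text{on }E .
\end{equation}

The difference $h(0)-\bar Z$ is an average of independent copies of
$\psi_\tau(Z)-Z$, whose $L_4$ norm is at most $C\tau^{-q}$. By (F2) with
$r=q+2$ and the symmetry of the normal law,
\[
|\E\{\psi_\tau(Z)-Z\}|
=\Bigl|\int_\tau^\infty\{\Prob(Z>z)-\Prob(Z<-z)\}\,dz\Bigr|
\le C\tau^{-q}/\sqrt{n'} .
\]
(The case of zero variance is trivial.) Together with (F1), this gives
\[
\sqrt m\|h(0)-\bar Z\|_{L_4}\le C(1+m/n')^{1/2}\tau^{-q},\qquad
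\sqrt m\|h(0)\|_{L_4}\le C(1+m/n')^{1/2}.
\]
Also $\|\hat\pi\|_{L_4}\le(\E\hat\pi)^{1/4}\le C\tau^{-q}$. By \eqref{hubdet}
and the Cauchy--Schwarz inequality, $\sqrt m\|(\hat t-\bar Z)1_E\|_{L_2}$ obeys
the stated bound.

On $E^c$ we have $|\hat t|\le\tau+\max_\G|Z_j|\le17\max_\G|Z_j|$, since
otherwise $|h(\hat t)|=\tau$. For large $\tau$, Markov's inequality gives
$\Prob(|Z|>\tau/16)\le4^{-16}\tau^{-64q}$. A union bound over subsets of $\G$
yields
\[
\Prob(E^c)\le2^{m_0}(4^{-16}\tau^{-64q})^{m_0/16}\le2^{-m_0}\tau^{-4q}.
\]
Since $\|\max_\G|Z_j|\|_{L_4}\le Cm^{1/4}$, we obtain
$\sqrt m\|(\hat t-\bar Z)1_{E^c}\|_{L_2}\le Cm^{3/4}2^{-m_0/4}\tau^{-q}
\le C\tau^{-q}$.\qed

\medskip
From now on we apply Lemma~\ref{hub} with $q=q_0=\max\{1,1/(2\eta)\}$. By
\eqref{tune},
\begin{equation}\label{q0}
(1+m/n)^{1/2}\tau^{-q_0}\le1/\omega .
\end{equation}

\subsection*{S.4\quad Proof of Lemma \ref{init}}

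The Hessian of $F_\mu$ is positive semidefinite and Lipschitz on $\Theta$. Its
eigenvalues are therefore at least $1/(2\lambda)$ within a constant distance
$r_0$ of $\theta^*$. Put $c_1=\min(1,r_0/D)/(2\lambda)$. Integrating along a
segment gives, for $\theta\in\Theta$,
\[
\langle\nabla F_\mu(\theta),\theta-\theta^*\rangle\ge c_1\|\theta-\theta^*\|^2,
\qquad\|\nabla F_\mu(\theta)\|\le M_1\|\theta-\theta^*\| .
\]
Let $\gamma\le c_1/M_1^2$ and $\kappa=(1-\gamma c_1)^{1/2}<1$. The projection is
nonexpansive, so
\[
\|\theta_t-\theta^*\|\le\kappa\|\theta_{t-1}-\theta^*\|
+\gamma\|\hat g_t-\nabla F_\mu(\theta_{t-1})\| .
\]
The normal blocks of round $t$ are independent of $\theta_{t-1}$. Put $i=T-t+1$,
so that $1/n_t\le\omega i^2/n$. Apply Lemma~\ref{hub} and (F1) conditionally to
each coordinate. With \eqref{q0}, this gives
\[
\E\|\hat g_t-\nabla F_\mu(\theta_{t-1})\|
\le C\sqrt{\frac p{mn_t}}\{1+\beta\tau+(1+m/n_t)^{1/2}\tau^{-q_0}\}
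\le Ci^2\sqrt{\frac{\omega p}N}.
\]
Thus $\E\|\bar\theta-\theta^*\|\le\kappa^TD
+C\sqrt{\omega p/N}\sum_{i\ge1}i^2\kappa^{i-1}$. The series converges, and
$\kappa^T\le N^{-1/2}$ when $c_0$ is large.\qed

\subsection*{S.5\quad Proof of Lemma \ref{hess}}

Condition on $\bar\theta$; all bounds below are uniform in its value. Write
$Y\prec a$ if $\|Y\|_{L_q}\le C_{q,\varepsilon}N^\varepsilon a$ for all $q\ge2$
and $\varepsilon>0$. By taking $q$ large, one sees that this relation is
preserved by maxima over at most $N^2$ variables that satisfy it uniformly.

\emph{Normal machines.} For a fixed positive semidefinite matrix $B$, let
$W=B^{1/2}\nabla^2f(X,\bar\theta)B^{1/2}$. By convexity $W\succeq0$, so
$\|W\|\le\Tr W$ and $W^2\preceq(\Tr W)W$. Assumption~\ref{a4}, applied in an
eigenbasis of $B$, gives $\|\Tr W\|_{L_q}\le M_q\Tr B$. The Cauchy--Schwarz
inequality then gives $\|\E W^2\|\le M_2^2\|B\|\Tr B$. By (F3), a mean
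$\tilde H$ of $n'\le N$ sample Hessians satisfies
\begin{equation}\label{sand}
\|B^{1/2}(\tilde H-H)B^{1/2}\|\prec\sqrt{\|B\|\Tr B/n'}+\Tr B/n' .
\end{equation}
Let $\bar H_\G$ be the mean of the normal reports, and put $u=1+p/n$. Taking
$B=I_p$ and using $n_*\ge n/\log N$, we get
\[
a_1:=\max_{j\in\G}\|H_j-H\|\prec\sqrt{p/n}+p/n,\qquad
\|\bar H_\G-H\|\prec\sqrt{p/N}.
\]
For $i\in\G$ we have $\|H_i\|\prec u$ and $\Tr H_i\prec p$. For another normal
machine $j$, apply \eqref{sand} conditionally on $H_i$, with $B=H_i$. Since
$\|H_i^{1/2}H_j^{1/2}\|^2=\|H_i^{1/2}H_jH_i^{1/2}\|$ and
$\|H_i^{1/2}HH_i^{1/2}\|\le M_1\|H_i\|$, it follows that
\[
a_2:=\max_{i\ne j\in\G}\|H_i^{1/2}H_j^{1/2}\|\prec\sqrt u .
\]

\emph{Surviving machines.} Let $S$ be the set left after both passes. Then
$|S|\ge m-4b$, so $S$ contains a normal machine. By Lemma~\ref{greedy},
$\|H_j-H\|\le3a_1$ for all $j\in S$, and $\|H_i^{1/2}H_j^{1/2}\|\le a_2$ for
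distinct $i,j\in S$.

If $m\le N^{1/(2s)}$, then $p/n=mp/N\le N^{-1/(2s)}$. Hence
$\|\hat H-H\|\le3a_1\prec N^{-1/(4s)}$.

Now let $m>N^{1/(2s)}$. We use an almost-orthogonality bound of Cotlar--Stein
type. Let $V$ be a subset of $S$ or of $\G$ with $|V|\le4b$. Let $R$ be the
matrix formed by placing the $H_j^{1/2}$, $j\in V$, side by side. Then
$RR^\top=\sum_VH_j$, while $R^\top R$ has blocks $H_i^{1/2}H_j^{1/2}$. Bounding
the latter by its largest block row sum gives
\[
\Bigl\|\sum_{j\in V}H_j\Bigr\|\le M_1+3a_1+4ba_2 .
\]
Apply this to both sums in the identity
\[
|S|(\hat H-H)=|\G|(\bar H_\G-H)+\sum_{j\in S\setminus\G}(H_j-H)
-\sum_{j\in\G\setminus S}(H_j-H).
\]
Since $b\le\sqrt m$ and $u/m=1/m+p/N$, we obtain
\[
\|\hat H-H\|\prec\sqrt{p/N}+\frac{u+b\sqrt u}m\le C\sqrt{1/m+p/N}\le CN^{-1/(4s)} .
\]
In both cases Markov's inequality gives $\|\hat H-H\|=o_p(N^{-1/(5s)})$.\qed

\subsection*{S.6\quad Proofs of Theorem \ref{main} and the corollaries}

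\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal F$ be generated by the randomness of the Byzantine machines and
the observations used in Steps 1--2. Then $(\bar\theta,P)$ is
$\mathcal F$-measurable, and the normal observations of Step 3 are independent
of $\mathcal F$. Use Lemmas~\ref{init} and~\ref{hess} and the Lipschitz
continuity of $\nabla^2F_\mu$. They give a nonrandom $\epsilon_N\to0$ and an
event $\mathcal E\in\mathcal F$, with $\Prob(\mathcal E)\to1$, on which
\eqref{good} holds and $\|\Delta\|\le\epsilon_NN^{-1/(2s)}$. We work on
$\mathcal E$, and all $L_q$ norms are conditional on $\mathcal F$. The bounds
are uniform in $v$ and in the Byzantine messages of Step 3.

Put $Y_j=-v^\top Pg_j$. Then
$\hat\vartheta(v)-v^\top\theta^*=R_0(v)+R_1(v)+R_2(v)$, where
\begin{align*}
R_0(v)&=\bar Y_\G+v^\top Pg,\\
R_1(v)&=A_\emptyset^\G-v^\top(\Delta+Pg),\\
R_2(v)&=\{\Hub(Y)-\bar Y_\G\}+\{\TRAM(A)-A_\emptyset^\G\}.
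\end{align*}
Lemma~\ref{marg} with $I=\emptyset$ gives
\[
\sqrt N\|R_1(v)\|_{L_2}\le C(\rho\sqrt{\log N}+N^{-d/(10s)}+\epsilon_N^s)\to0 .
\]

Next, let $\zeta$ be the maximum of
$m^{-|I|/2}|A_I^\G(j_I)-v^\top(x_K+Pg)|$ over $I\subset[k]$ and $j_I\in\G^I$.
There are at most $(m+1)^k$ terms. Lemma~\ref{marg} with $q=10sk$ gives
\[
\|\zeta\|_{L_2}\le C(m+1)^{1/(10s)}\rho\sqrt{\log N/N}\le CN^{-1/2}.
\]
Lemmas~\ref{tram} and~\ref{hub} now yield
\begin{equation}\label{r2}
\sqrt N\|R_2(v)\|_{L_2}\le C\{\beta\tau+(1+m/n)^{1/2}\tau^{-q_0}\}.
\end{equation}
This tends to zero by \eqref{tune} and \eqref{q0}.

The term $R_0(v)$ is the centred mean of $\xi(X)=-v^\top P\nabla f(X,\bar\theta)$
over $|\G|n_0=N(1-o(1))$ observations. From \eqref{good},
$\|P-\{\nabla^2F_\mu(\theta^*)\}^{-1}\|\le C\rho$. Integrating the sample
Hessian along a segment and using Assumption~\ref{a4}, we also get
$\|a^\top\{\nabla f(X,\bar\theta)-\nabla f(X,\theta^*)\}\|_{L_2}\le M_2\|\Delta\|$
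for unit $a$. Hence
\[
\|\xi(X)-\varphi_v(X)\|_{L_2}\le C\rho .
\]
Replacing $\xi$ by $\varphi_v$ therefore changes $\sqrt NR_0(v)$ by $o_p(1)$.
Because $\E\varphi_v=0$, adding the $o(N)$ omitted normal observations and
changing the normalization also costs $o_p(1)$. This proves \eqref{lin}. Since
$\sigma_v\ge c$ and $\E|\varphi_v|^3\le C$, Lyapunov's theorem gives
\eqref{clt}.

For $j\in\G$, the statistic $v^\top PV_jPv$ has conditional mean
$\sigma_v^2+O(\rho)$ and conditional variance $O(1/n_0)$. By Markov's
inequality, the fraction of normal machines at which it differs from
$\sigma_v^2$ by more than a fixed amount is $o_p(1)$. As $b/m\to0$, the median
is consistent.
\end{proof}

\begin{proof}[Proof of Corollary \ref{omni}]
At least $3b+1$ groups contain only normal machines. For such a group,
$(\bar\theta,P)$ depends only on its own blocks of Steps 1--2. It is therefore
independent of the normal observations of Step 3, even under an omniscient
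attack. The group holds at least $cN/(b+1)$ observations. The argument of
Section~S.4, with (F1) in place of Lemma~\ref{hub}, and the bound \eqref{sand}
with $B=I_p$ give
\[
\E\|\Delta\|\le C\sqrt{\omega(b+1)p/N}=o(N^{-1/(2s)}),\qquad
\|\hat H-H\|\prec\sqrt{(b+1)p/N}.
\]
The preceding proof thus applies with $\mathcal F$ generated by those blocks,
since it places no restriction on the messages of Step 3. So \eqref{lin} holds
for each such group, with the same leading term and a remainder that is $o_p(1)$
uniformly over these groups.

Fix $\varepsilon>0$. By Markov's inequality, with probability tending to one,
more than two thirds of these groups have a remainder of absolute value at most
$\varepsilon$. They number at least $2b+1$ out of $4b+1$, so the same bound
holds for the median.
\end{proof}

\begin{proof}[Proof of Corollary \ref{vec}]
On $\mathcal E$, each coordinate has conditional $L_2$ error at most
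$CN^{-1/2}$. This gives the rate. The terms $R_0$ and $R_1$ are linear in $v$,
so
\[
v^\top\hat\theta-\hat\vartheta(v)=\sum_{l=1}^pv_lR_2(e_l)-R_2(v).
\]
By \eqref{r2} and $\sum_l|v_l|\le\sqrt p$, the conditional $L_2$ norm of this
difference is at most $CN^{-1/2}(\beta\tau\sqrt p+1/\omega)=o(N^{-1/2})$.
\end{proof}

\subsection*{S.7\quad Proof of Theorem \ref{lower}}

Take $\Theta=\{\theta:\|\theta\|\le4\}$. In both constructions $\sigma_{e_1}=1$.
If \eqref{clt} holds along all sequences, then the distribution functions
converge uniformly over the laws and attacks. We show that this is impossible.

\smallskip\noindent\emph{Case (a).}
We use the mixture argument of \citet{cgr}, which \citet{yin} applied to
machines. Let $f(x,\theta)=\|x-\theta\|^2/2$ and
$X\sim\mathbf N(\pm he_1/\sqrt N,I_p)$, for a fixed $h\in(0,1)$. Let
$\mathbb M^\pm$ be the two laws of one machine's sample. Their total variation
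distance is $t=2\Phi(h/\sqrt m)-1\le h/\sqrt m$. Put $\epsilon=t/(1+t)$ and
$\mathbb Q^\pm=(\mathbb M^\mp-\mathbb M^\pm)_+/t$. Then
\[
(1-\epsilon)\mathbb M^++\epsilon\mathbb Q^+=(1-\epsilon)\mathbb M^-+\epsilon\mathbb Q^- .
\]
Make each machine Byzantine independently with probability $\epsilon$. A
Byzantine machine draws a sample from $\mathbb Q^\pm$ and follows the protocol.
Any estimator $\hat\vartheta$ then has the same law under both signs.
Conditionally on $\B$, the attack is admissible if $|\B|\le b$, and
\[
\Prob(|\B|>b)\le\frac{\E\{|\B|(|\B|-1)\}}{b(b+1)}\le\frac{h^2}{\beta^2}.
\]
Uniform normality would give
\[
1=\Prob_+(\hat\vartheta\le0)+\Prob_-(\hat\vartheta>0)
\le2\Phi(-h)+2h^2/\beta^2+o(1).
\]
Here $2\Phi(-h)=1-\sqrt{2/\pi}\,h+O(h^3)$, and $\beta$ is bounded away from
zero. For small $h$ this is a contradiction.

\smallskip\noindent\emph{Case (b).}
We adapt the bump construction for smooth functionals \citep{nem,kl} so that it
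defines a convex loss. Put $p'=p-1\to\infty$, $\delta=\sqrt{p'/N}\le1$ and
$M=4^{p'}$. Draw $2M$ independent centres $z_i^\pm$, $i\le M$, from
$\mathbf N(0,I_{p'}/N)$ in the subspace orthogonal to $e_1$.

The Chernoff bound $(xe^{1-x})^{p'/2}$ holds for $\Prob(\chi^2_{p'}\le xp')$
when $x<1$ and for $\Prob(\chi^2_{p'}\ge xp')$ when $x>1$. Hence some centre has
norm above $3\delta$ with probability at most $2M(9e^{-8})^{p'/2}\to0$. Some two
centres are within distance $\delta/50$ with probability at most
$2M^2(e/5000)^{p'/2}\to0$.

Let $q_z$ and $q$ be the densities of $\mathbf N(z,I_{p'}/N)$ and
$\mathbf N(0,2I_{p'}/N)$. For a random centre $z$ we have $\E q_z=q$, and a
Gaussian integration gives $\E\int q_z^2/q=2^{p'}$. Therefore, for either sign,
\[
\E\,\chi^2\Bigl(\frac1M\sum_{i\le M}q_{z_i^\pm}\,\Big\|\,q\Bigr)
=\frac{2^{p'}-1}M\to0 .
\]
We can thus fix centres that have norm at most $3\delta$ and pairwise distances
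at least $\delta/50$, and for which both divergences tend to zero.

Let $\mathbb M^\pm$ now be the law of all $N$ observations when $i$ is uniform
on $[M]$ and $X\sim\mathbf N(z_i^\pm,I_p)$. The last $p'$ coordinates of the
sample mean are sufficient. So the total variation distance between
$\mathbb M^+$ and $\mathbb M^-$ tends to zero.

Fix a smooth function $\chi$ on $\R$ such that $\phi(u)=u_1\chi(\|u\|^2)$ equals
$u_1$ for $\|u\|\le1/400$ and vanishes for $\|u\|\ge1/200$. By the chain rule,
the operator norms of the derivatives of $\phi$ have bounds that do not depend
on $p$. Define
\[
f(x,\theta)=\frac{\|\theta\|^2}2-x^\top\theta-\kappa\delta^{s+1}\sum_{i\le M}
\Bigl\{\phi\Bigl(\frac{\theta-z_i^+}\delta\Bigr)
-\phi\Bigl(\frac{\theta-z_i^-}\delta\Bigr)\Bigr\}.
\]
The bumps have disjoint supports. The derivatives of the last term up to order
$s+1$ are therefore bounded by $C_s\kappa$. Choose $\kappa=\kappa(s)<1/400$ so
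small that $I_p/2\preceq\nabla^2f\preceq2I_p$.

Let $X\sim\mathbf N(z_i^\pm,I_p)$. Within distance $\delta/400$ of $z_i^\pm$ we
have $\nabla F_\mu(\theta)=\theta-z_i^\pm\mp\kappa\delta^se_1$. Hence
\[
\theta^*=z_i^\pm\pm\kappa\delta^se_1,\qquad e_1^\top\theta^*=\pm\kappa\delta^s .
\]
Both matrices in Assumption~\ref{a3} equal $I_p$, and all the assumptions hold
with constants depending only on $s$. For every estimator,
\[
\mathbb M^+(\hat\vartheta\le0)+\mathbb M^-(\hat\vartheta>0)\ge1-o(1).
\]
So under some law in the family the error is at least $\kappa\delta^s$ with
probability at least $1/2-o(1)$. Uniform normality would bound the left side by
$2\Phi(-\kappa\sqrt N\delta^s)+o(1)$. This is a contradiction, because
$\sqrt N\delta^s=(p'/N^{1-1/s})^{s/2}$ is bounded away from zero.\qed

\end{document}
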